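# A Short Proof of the $O(nm^6)$ Bound for the Three-Stage Facility Location Problem on a Tree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the uncapacitated three-stage facility location problem on a tree with nonnegative edge lengths, demands and opening costs, where carrying a unit of product costs the length of the path travelled. We give a short, self-contained proof of the theorem of Gimadi and Shevyakov that the problem can be solved exactly in time $O(nm^6)$. Here $n$ is the number of nodes and $m$ bounds the number of candidate sites of each stage. All the structure that the proof needs is read off one shortest-path tree. The same proof gives time $O(nm^{K(K+1)/2})$ for every fixed number $K$ of stages.

**Keywords:** Multistage facility location · Tree network · Shortest-path tree · Dynamic programming

## 1 Introduction

In a multistage location problem a product visits facilities of several kinds, in a prescribed order, on its way to a customer. Grain, for instance, passes through an elevator, a mill and a bakery. One has to decide which facilities to open, weighing their cost against the cost of transportation. On general networks the problem is NP-hard already with one stage [8]; see [9] for a survey. Earlier algorithmic work includes two lines.

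1. *Exact algorithms for special networks.* The one-stage problem on a tree is polynomially solvable [3, 7]. So is the problem on a path with any number of stages [4]. For two stages on a tree, Gimadi and Kurochkin [5] obtained time $O(nm^3)$. Gimadi and Shevyakov [6] extended this to three stages, with time $O(nm^6)$.

2. *Approximation algorithms for general metrics.* For example, the ratio 3 is achievable for any number of stages [1].

This article gives a simpler proof of the result of [6]. The argument there introduces inductively defined nearest facilities, three kinds of bad nodes, and an index that counts them. It then asserts that some optimal solution has index zero, and arrives at a recurrence with 32 alternatives. (The text of [6] states these steps without proofs.)

We instead label each node with an *arbitrary* set of at most six facilities. A node is served from its own label and pays for the facilities that are missing from its parent's label. There are no consistency conditions to maintain, because no labeling can pay less than the optimum. A shortest-path tree supplies a labeling that pays exactly the optimum.

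Several ingredients come from earlier work. Dynamic programming over connected service regions is the classical one-stage method [3]. The six facilities of Lemma 1 are, up to tie-breaking, the six parameters of the subproblems in [6], whose recurrence also minimizes over subsets of shared facilities. The layered graph is a standard device for routing through ordered processing sites [2]. Condition (b) of Lemma 1 is the connectivity axiom of tree decompositions [10]. The contribution here is the reformulation by unconstrained labels and its proof by a shortest-path tree.

## 2 The General Formulation and Definitions

Let $G=(N,E)$ be a tree on $N=\{1,\dots,n\}$ with nonnegative edge lengths, and let $c_{ij}$ be the length of the path between $i$ and $j$. Node $j$ has demand $b_j\ge 0$. For each stage $r=1,2,3$ we are given a nonempty set $M_r\subseteq N$ of at most $m$ sites. We write $i^r$ for the *facility* of stage $r$ at site $i\in M_r$. Opening it costs $g_i^r\ge0$. Facilities of different stages are distinct even when they share a site. Let $\Phi$ be the set of all facilities, so that $|\Phi|\le 3m$, and let $g(A)$ be the total opening cost of $A\subseteq\Phi$.

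A solution opens a set $I\subseteq \Phi$ and serves each node $j$ along a chain $l^3\to k^2\to i^1\to j$ of open facilities, at cost $b_j(c_{ji}+c_{ik}+c_{kl})$. Each node, and each facility of stage 1 or 2 in use, must have a single supplier. We seek a solution of least total opening and transportation cost. Running times count arithmetic operations, comparisons and array accesses.

For $A\subseteq\Phi$ put

$$
t_j(A)=\min\{\,b_j(c_{ji}+c_{ik}+c_{kl}) \mid i^1,k^2,l^3\in A\,\},\qquad f(A)=g(A)+\sum_{j\in N}t_j(A),
$$

where $\min\emptyset=+\infty$. Enlarging $A$ cannot increase $t_j(A)$.

**Remark 1.** It suffices to find a set $I$ minimizing $f$. Indeed, a solution that opens $I$ costs at least $f(I)$. Conversely, let $f(I)<\infty$. Treat in turn the open facilities of stage 2, the open facilities of stage 1, and the nodes. Give each of them one open supplier through which its supply chain is shortest. This yields a solution of cost $f(I)$. It takes time $O(nm)$, which includes finding all distances from the sites by at most $3m$ traversals of $G$.

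Root $G$ at node 1. Let $p(j)$ be the parent of $j$, let $S_j$ be the set of its children, and let $N_j$ consist of $j$ and all its descendants. A *label* is any subset of $\Phi$ with at most six elements. A *labeling* gives each node $j$ a label $B_j$. Its *weight* is

$$
W=\sum_{j\in N}\Big(t_j(B_j)+g\big(B_j\setminus B_{p(j)}\big)\Big),\qquad\text{where } B_{p(1)}:=\emptyset. \tag{1}
$$

We say that a facility is *charged* at $j$ if it belongs to $B_j\setminus B_{p(j)}$.

## 3 Main Statements

**Lemma 1.** *Let $I\subseteq\Phi$ and $f(I)<\infty$. There is a labeling with all $B_j\subseteq I$ such that*

*(a) $t_j(B_j)=t_j(I)$ for every node $j$;*

*(b) for every facility, the nodes whose labels contain it form a connected (possibly empty) subset of $G$.*

*Proof.* Build a directed graph with a sink $s$ and vertices $(j,r)$, where $j\in N$ and $r=1,2,3$. For each $r$, join the vertices $(j,r)$ by a copy of $G$, with every edge usable in both directions at its original length. For each facility $i^r\in I$ add an arc of length zero from $(i,r)$ to $(i,r+1)$, where $(i,4)$ means $s$. We call this arc $i^r$ as well.

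Since $I$ contains a facility of every stage, $s$ is reachable from every vertex. Fix a tree of shortest paths to $s$, and let $P(x)$ be the path from $x$ to $s$ in this tree. Define

$$
B_j=\{\text{the facilities that occur as arcs of } P(j,1),\ P(j,2) \text{ or } P(j,3)\}.
$$

These paths contain three, two and one facility arcs respectively, so $|B_j|\le 6$.

(a) A simple path from $(j,1)$ to $s$ uses a triple $i^1,k^2,l^3\in I$ and has length $c_{ji}+c_{ik}+c_{kl}$. Every such triple arises from some path. Hence the triple on the shortest path $P(j,1)$ attains $t_j(I)$, and this triple lies in $B_j$.

(b) Let $\varphi\in B_j$, say $\varphi$ lies on $P(j,r)$. Follow this path as far as the tail of the arc $\varphi$. For each vertex $(v,r')$ met on the way, $P(v,r')$ is the remainder of $P(j,r)$. It therefore contains $\varphi$, and so $\varphi\in B_v$. The nodes $v$ met in this way form a walk in $G$ from $j$ to the site of $\varphi$. Thus every node whose label contains $\varphi$ is joined to that site through such nodes. $\square$

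The lemma allows us to replace the location problem by the labeling problem.

**Theorem 1.** *The minimum weight of a labeling equals $\min f$. The union of the labels of any minimum-weight labeling minimizes $f$.*

*Proof.* Take any labeling, and let $U$ be the union of its labels. Each facility of $U$ is charged at least once, namely at a node nearest to the root among those whose labels contain it. Also $t_j(U)\le t_j(B_j)$ for all $j$. Hence $f(U)\le W$.

Conversely, let $I$ minimize $f$, and take the labeling of Lemma 1. A nonempty connected subset of a rooted tree has exactly one node without a parent in that subset. By (b), each facility of $I$ is therefore charged at most once, and no other facility is charged. With (a) this gives $W\le f(I)$. The two inequalities prove both assertions. $\square$

## 4 Description of the Algorithm

We minimize (1) by dynamic programming. From now on $A$, $B$ and $C$ range over labels. Let $F_j(A)$ be the least possible sum of the terms of (1) belonging to the nodes of $N_j$, given that $B_{p(j)}=A$. The minimum weight of a labeling is then $F_1(\emptyset)$.

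**Theorem 2.** *For a node $j$ define*

$$
H_j(B)=t_j(B)+\sum_{u\in S_j}F_u(B),\qquad D_j(C)=\min_{B\supseteq C}\big(g(B\setminus C)+H_j(B)\big). \tag{2}
$$

*Then for every label $A$,*

$$
F_j(A)=\min_{C\subseteq A}D_j(C). \tag{3}
$$

*Proof.* Once the label $B$ of $j$ is fixed, the subtrees of its children can be labeled independently. Hence

$$
F_j(A)=\min_B\big(g(B\setminus A)+H_j(B)\big). \tag{4}
$$

Opening costs are nonnegative, so $g(B\setminus A)=\min_{C\subseteq A\cap B}g(B\setminus C)$. Substituting this into (4) and exchanging the two minima gives (3). $\square$

Formula (4) involves all pairs of labels, whereas (2) and (3) pair a label only with its own subsets.

## 5 The Algorithms

**Algorithm $\mathcal A$ (optimal value).** Process the nodes so that children precede their parents. At node $j$ compute the tables $H_j$, $D_j$ and $F_j$ by (2) and (3). Return $F_1(\emptyset)$.

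**Algorithm $\tilde{\mathcal A}$ (optimal solution).** After running $\mathcal A$, process the nodes so that parents precede their children. At node $j$ let $B_j$ be a label attaining the minimum in (4) for $A=B_{p(j)}$. Open $I=\bigcup_j B_j$ and choose the suppliers as in Remark 1.

**Theorem 3.** *Algorithms $\mathcal A$ and $\tilde{\mathcal A}$ find the optimal value and an optimal solution of the three-stage problem on a tree, as formulated in Section 2, in time $O(nm^6)$.*

*Proof.* By Theorem 2 and (4), the algorithms find the minimum weight and a labeling that attains it. By Theorem 1 and Remark 1, their outputs are optimal.

Number the facilities, and encode a label as a sorted list padded with blanks to length six. Each table is then an array with $(3m+1)^6=O(m^6)$ cells and constant access time. Compute the distances from all sites beforehand, in time $O(nm)$. After that, $g(B)$ and $t_j(B)$ take constant time for any label $B$.

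The table $H_j$ takes time $O((1+|S_j|)m^6)$. A label has at most $2^6$ subsets, so there are $O(m^6)$ pairs $C\subseteq B$. One pass over these pairs, updating the entry $D_j(C)$ at each, computes $D_j$. One pass over the pairs $C\subseteq A$ computes $F_j$. Since $\sum_j|S_j|=n-1$, Algorithm $\mathcal A$ takes time $O(nm^6)$.

Algorithm $\tilde{\mathcal A}$ evaluates (4) for a single $A$ at each node, which takes time $O(nm^6)$ in total. Choosing the suppliers adds $O(nm)$. $\square$

**Corollary 1.** *For every fixed $K\ge 1$, the same problem with $K$ stages can be solved exactly in time $O(nm^{K(K+1)/2})$. The implied constant depends on $K$.*

*Proof.* Define $t_j$ by chains of $K$ facilities, and use $K$ copies of $G$ in Lemma 1. The path $P(j,r)$ now has $K-r+1$ facility arcs. So $P(j,1),\dots,P(j,K)$ together contain at most $q=K(K+1)/2$ facilities. Allow labels of size at most $q$. The proofs of Lemma 1 and Theorems 1 and 2 are otherwise unchanged. There are at most $(Km+1)^q$ labels, each with at most $2^q$ subsets, so the count in Theorem 3 gives $O(nm^q)$. $\square$

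## 6 Conclusion

The $O(nm^6)$ bound for three stages on a tree comes from one observation. In a shortest-path tree of the layered network, the paths from the three copies of a node use at most $3+2+1$ facilities, and the nodes whose paths use a given facility form a connected set. With two stages the same argument recovers the $O(nm^3)$ bound of [5], and it gives a polynomial algorithm for each fixed number of stages.

Two questions raised in [6] are not settled here: whether the exponent 6 can be lowered, and whether the problem on a tree is polynomially solvable when the number of stages is part of the input.
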